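# The Linearization Method for Nondegenerate Variational Conditions without Polyhedrality: A Sharp Threshold and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson proved that the linearization (SQP) method converges Q-superlinearly, in the primal and dual variables together, near a nondegenerate and strongly regular solution of a smooth variational condition with constraint $h(x)\in Q$, where $Q$ is polyhedral. We determine the closed convex sets for which this rate survives. It holds for all such problems with $h(x_*)=y_*$ if and only if $\operatorname{dist}(y_*+w,Q)=o(|w|^{3/2})$ for $w$ in the lineality space of the tangent cone at $y_*$. For $p$-norm balls with $1<p<2$, this holds at every point exactly when $p>3/2$, and the worst R-order is exactly $(1+\sqrt{8p-7})/2$. On products of exponential cones the worst primal-dual error after $k$ steps has exact order $1/(k\log k)$. This sublinear rate occurs, from suitable starting points, even for a convex program with a strongly convex objective and strict complementarity.

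**Key words:** Exponential cone, Linearization method, Nondegeneracy, Rate of convergence, Variational condition

## 1. Introduction

This paper determines how far the polyhedrality assumption can be relaxed in Robinson's analysis [12] of a linearization method for the variational condition

$$0\in f(x)+N_S(x),\qquad S=\{x\in\mathbb R^n\mid h(x)\in Q\}. \tag{1.1}$$

Here $f$ is $C^2$, $h$ is $C^3$, and $Q\subset\mathbb R^m$ is closed and convex. Tangent and normal cones are those of [13]. The additional constraint $x\in P$ allowed in [12] can be absorbed into $h$ and $Q$.

For polyhedral $Q$, [12] shows that constraint nondegeneracy and strong regularity of the linearized problem give local Q-superlinear convergence of the pairs $z_k=(x_k,q_k)$ of points and multipliers. Both hypotheses make sense for every closed convex set, and nondegeneracy was introduced without polyhedrality [11]. We show that, under these hypotheses, the conclusion depends on the single function

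$$\delta(t)=\max\{\operatorname{dist}(y_*+w,Q)\mid w\in W,\ |w|\le t\},\qquad W=\operatorname{lin}T_Q(y_*), \tag{1.2}$$

where $y_*$ is the value of $h$ at the solution. There are three main results.

- Q-superlinear convergence of $z_k$ holds for all problems with the given $(Q,y_*)$ exactly when $\delta(t)=o(t^{3/2})$. Q-quadratic convergence holds for all of them exactly when $\delta(t)=O(t^2)$. As in [12], $f$ need not be monotone.
- For $p$-norm balls and cones with $1<p<2$, and for the corresponding power cones, the worst R-order is $(1+\sqrt{8p-7})/2$.
- For products of exponential cones, $|z_k-z_*|=O(1/(k\log k))$, and this bound is attained. In the examples attaining it the primal iterates have R-order one.

The classical route to fast convergence uses stability of the primal-dual system [5, 1]. Ding, Sun and Zhang [3] characterized such stability for $C^2$-cone reducible sets. The closest work we know is that of Mohammadi, Mordukhovich and Sarabi [9]. They proved superlinear convergence of SQP for optimization over parabolically regular and parabolically derivable sets, under second-order sufficiency and the strict Robinson condition. They also noted that the epigraph of $\max\{t,0\}^p$, $1<p<2$, lies outside their class.

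Hölder error bounds with exponent above $1/2$ suffice for superlinear convergence of certain regularized Newton methods; see [6] and its references. The sufficiency of our exponent $3/2$ is in that spirit. Nondegeneracy and optimality conditions for the exponential cone are studied in [8]. Our contribution is the necessary and sufficient condition for arbitrary closed convex sets, together with the exact rates.

Section 2 gives two perturbation estimates, and Section 3 applies them to one step of the method. Section 4 establishes the threshold. Section 5 treats power-type boundaries, and Section 6 treats the exponential cone and closes with some comments.

## 2. Nondegeneracy without polyhedrality

This section fixes the hypotheses and derives the estimates used later. Norms are Euclidean, and $\Pi_D$ is the projector onto $D$. The letters $c$ and $K$ denote positive constants that depend only on the problem and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ka$, and $a\sim b$ for $a/b\to1$.

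Fix $Q$ and $y_*\in Q$, and note that $W=N_Q(y_*)^\perp$. Consider $f$, $h$ and $z_*=(x_*,q_*)$ with

$$h(x_*)=y_*,\qquad f(x_*)+A^Tq_*=0,\qquad q_*\in N_Q(y_*), \tag{2.3}$$

where $A=h_x(x_*)$. Write $qh_{xx}$ for the Hessian of $\langle q,h\rangle$, and put

$$L=f_x(x_*)+q_*h_{xx}(x_*),\qquad C=\{\xi\mid y_*+A\xi\in Q\}.$$

We call these data, in any dimension $n$, a *regular problem at* $(Q,y_*)$ if two conditions hold. The first is nondegeneracy, in the form used in [12] (see also [2, Section 4.6.1]):

$$A\mathbb R^n+W=\mathbb R^m. \tag{2.4}$$

The second is strong regularity [10] of the linearized problem: for $b$ near $0$, the inclusion

$$b\in f(x_*)+L\xi+N_C(\xi) \tag{2.5}$$

has a unique solution $\chi(b)$ in a fixed neighborhood of $0$, and $\chi$ is Lipschitzian. This holds whenever $L$ is positive definite. For polyhedral $Q$ it is equivalent to the normal-map hypothesis of [12]; see [4, Chapter 2].

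By (2.4), the map $\pi\mapsto(A^T\pi,\Pi_W\pi)$ is injective, so $q_*$ is unique. Since $N_Q$ has closed graph, we also have $|q|\le K|\tilde A^Tq|$ whenever $q\in N_Q(y)$ and $(y,\tilde A)$ is near $(y_*,A)$. Hence the normal-cone chain rule [13, Theorem 6.14] applies to $S$ and to its linearizations near the solution.

The function $\delta$ is convex and $\delta(0)=0$, so $\delta(t)/t$ is nondecreasing. If $W=\{0\}$ then $\delta=0$. Otherwise let $B$ consist of the vectors $\pm\sqrt m\,w_i$, where the $w_i$ form an orthonormal basis of $W$. Convexity of the distance function gives

$$\delta(t)\le\max_{w\in B}\operatorname{dist}(y_*+tw,Q)\le\delta(\sqrt m\,t). \tag{2.6}$$

The vectors in $B$ are tangent to $Q$, so $\delta(t)=o(t)$. Thus

$$\omega(t)=t+\delta(t)/t,\qquad \omega(0)=0,$$

is increasing and tends to zero with $t$.

For polyhedra, $\delta$ vanishes near $0$. For $C^2$-cone reducible sets [2, Definition 3.135], metric regularity of the reduction map gives $\delta(t)=O(t^2)$. For a product, $\delta$ is at most the sum of the functions belonging to the factors.

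Our first estimate bounds a multiplier in terms of $\omega$.

**LEMMA 2.1.** *Let $A$ satisfy (2.4) and let $q_*\in N_Q(y_*)$. There are positive $t_0,K_0,K$ with the following property. If $q_*+\pi\in N_Q(y_*+A\xi+r)$, $0<t\le t_0$ and $t\ge K_0|r|$, then*

$$|\pi|\le K\big(\omega(t)+E^2/t\big),\qquad E:=|\xi|+|A^T\pi|. \tag{2.7}$$

*Proof.* Put $q=q_*+\pi$ and $y=y_*+A\xi+r$. Choose $w\in W$ with $|w|\le t$ and $\langle q,w\rangle=t|\Pi_Wq|$. Choose $\tilde y\in Q$ within $\delta(t)$ of $y_*+w$. We have $\langle q,\tilde y-y\rangle\le0$, $\langle q_*,y-y_*\rangle\le0$ and $\Pi_Wq=\Pi_W\pi$. Therefore

$$t|\Pi_W\pi|\le|q|\delta(t)+\langle\pi,y-y_*\rangle\le(|q_*|+|\pi|)\delta(t)+E^2+|\pi||r|.$$

By (2.4), $|\pi|\le K_1(E+|\Pi_W\pi|)$ for some $K_1$. Choose $t_0$ and $K_0$ so that $K_1(\delta(t)+|r|)/t\le1/2$. Absorbing the terms containing $|\pi|$, and using $E\le t+E^2/t$, gives (2.7). □

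The second estimate concerns the perturbed system

$$L\xi+A^T\pi=b,\qquad q_*+\pi\in N_Q(y_*+A\xi+r). \tag{2.8}$$

Strong regularity says nothing directly about $r$. We remove $r$ by using Minty's parametrization of the graph of $N_C$.

**LEMMA 2.2.** *For a regular problem there are positive $t_0,K_0,K$ such that every solution of (2.8) with $E$ sufficiently small satisfies*

$$E\le K\big(|b|+\sqrt{t\,\omega(t)}\big),\qquad|\pi|\le K\big(\omega(t)+|b|^2/t\big) \tag{2.9}$$

*whenever $0<t\le t_0$ and $t\ge K_0|r|$.*

*Proof.* Let $\xi'=\Pi_C(\xi+A^T(q_*+\pi))$ and $\Delta=\xi-\xi'$. We have $\Pi_C(A^Tq_*)=0$, and both $\Pi_C$ and $I-\Pi_C$ are nonexpansive. Thus $|\xi'|\le E$, and the chain rule provides $\pi'$ with

$$q_*+\pi'\in N_Q(y_*+A\xi'),\qquad\Delta=A^T(\pi'-\pi),\qquad|A^T\pi'|\le E.$$

Monotonicity of $N_Q$ gives $\langle\pi-\pi',A\Delta+r\rangle\ge0$, so

$$|\Delta|^2\le(|\pi|+|\pi'|)\,|r|. \tag{2.10}$$

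The point $\xi'$ solves (2.5) with left side $b'=L\xi'+A^T\pi'=b+(I-L)\Delta$. Both $\xi'$ and $b'$ are $O(E)$, so $\xi'=\chi(b')$ and $|\xi'|\le K|b'|$. Since $A^T\pi=b-L\xi$, it follows that

$$E\le K(|b|+|\Delta|). \tag{2.11}$$

Apply Lemma 2.1 to $\pi$ and to $\pi'$. Then (2.10) becomes $|\Delta|^2\le K|r|(\omega(t)+E^2/t)$. After increasing $K_0$, we can absorb the resulting multiple of $E$ in (2.11). This proves the first bound in (2.9), and (2.7) then gives the second. □

## 3. The linearization method

This section describes the method and bounds the error after one step. A *successor* of $z=(x,q)$ is a pair $z^+=(x^+,q^+)$ such that

$$\begin{aligned}&0=f(x)+[f_x(x)+qh_{xx}(x)](x^+-x)+h_x(x)^Tq^+,\\&q^+\in N_Q\big(h(x)+h_x(x)(x^+-x)\big).\end{aligned} \tag{3.12}$$

This is the subproblem of [12]. When $f$ is a gradient, it is the optimality system of the SQP subproblem with exact Hessian.

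A *run* is a sequence $z_k\to z_*$ in which each term is a successor of the preceding one. We write $e=|x-x_*|$ and $d=|q-q_*|$, and define $e^+,d^+,e_k,d_k$ likewise. We do not assert that successors are unique. The following bounds hold for all nearby successors.

**THEOREM 3.1.** *For a regular problem there are positive $\epsilon,\kappa,K$ with the following properties.*

(a) *If $z$ and a successor $z^+$ both lie within $\epsilon$ of $z_*$, then $e^+\le e$ and*

$$e^+\le Ke\Big(d+\sqrt{\omega(\kappa e^2)}\Big),\qquad d^+\le K\big(\omega(\kappa e^2)+d^2\big). \tag{3.13}$$

(b) *There are arbitrarily small neighborhoods $Z$ of $z_*$ such that each $z\in Z$ has a successor within $\epsilon$ of $z_*$, and all such successors lie in $Z$. Every sequence of successors in $Z$ is a run.*

*Proof.* Take $x_*=0$. The pair $(\xi,\pi)=z^+-z_*$ solves (2.8) for suitable $b$ and $r$. Taylor expansion of $h$ and of $f+h_x^Tq_*$ gives

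$$|r|\le Ke(e+e^+),\qquad|b|\le K\big((e+d)(e+e^+)+ed^+\big). \tag{3.14}$$

If $e=0$, then $r=0$. Letting $t\downarrow0$ in (2.9) gives first $e^+=0$, hence $b=0$, and then $d^+=0$.

If $e>0$, use (2.9) with $t=\kappa e(e+e^+)/2$, where $\kappa\ge1$ is large enough that $t\ge K_0|r|$. For small $\epsilon$ we obtain $e^+\le(e+e^+)/2$, so $e^+\le e$. We may therefore use (2.9) again with $t=\kappa e^2$, which yields

$$d^+\le K\big(\omega(\kappa e^2)+(e+d+d^+)^2\big),\qquad e^+\le Ke\Big(e+d+d^++\sqrt{\omega(\kappa e^2)}\Big).$$

Since $e^2\le\omega(\kappa e^2)$, these imply (3.13) for small $\epsilon$.

For existence, put

$$C_z=\{\xi\mid h(x)+h_x(x)(\xi-x)\in Q\},\qquad F_z(\xi)=f(x)+[f_x(x)+qh_{xx}(x)](\xi-x).$$

By (2.4) and [13, Theorem 4.32], $C_z\to C$ as $z\to z_*$. The projectors therefore converge uniformly on bounded sets, and so do the normal maps

$$\Phi_z(a)=F_z(\Pi_{C_z}a)+a-\Pi_{C_z}a.$$

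The continuous map $\Gamma(b)=\chi(b)+b-f(x_*)-L\chi(b)$ satisfies $\Phi_{z_*}(\Gamma(b))=b$. Given a small closed ball about $0$, the map $b\mapsto b-\Phi_z(\Gamma(b))$ sends that ball into itself for $z$ near $z_*$. Brouwer's theorem thus gives solutions $x^+$ of $0\in F_z(x^+)+N_{C_z}(x^+)$ that tend to $0$ as $z\to z_*$. Their multipliers exist and are bounded, by the remarks following (2.5). Every cluster point of these multipliers satisfies (2.3), so they tend to $q_*$.

Finally let $Z=\{e\le\epsilon_1,\ d\le\epsilon_2\}$, choosing first $\epsilon_2$ and then $\epsilon_1$ small. On $Z$, (3.13) gives $e^+\le e/2$ and $d^+\le K\omega(\kappa e^2)+d/2\le\epsilon_2$. This proves (b). □

In particular, the primal part of a run always converges Q-superlinearly. The shape of $Q$ affects its order, and it affects the rate of the pair $z_k$.

## 4. The threshold for Q-superlinear convergence

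This section shows that the term $\omega(\kappa e^2)$ in (3.13) gives the correct threshold for every closed convex set.

All our examples use the same device, based on the decomposition underlying the $\mathcal U$-Lagrangian of [7]. Let $V=W^\perp$, which is the span of $N_Q(y_*)$. Fix $w\in W$ and $q_*\in\operatorname{ri}N_Q(y_*)$, so that strict complementarity holds. For a scalar $s$, consider the system

$$v\in V,\qquad\Pi_Vq=q_*-v,\qquad q\in N_Q(y_*+v+sw), \tag{4.15}$$

and write $\lambda=\langle q,w\rangle$.

**LEMMA 4.1.** *For small $|s|$, every solution of (4.15) satisfies*

$$s\lambda\ge c|v|\ge c\operatorname{dist}(y_*+sw,Q),\qquad|q-q_*|\le K\omega(K|s|). \tag{4.16}$$

*Any two solutions, with parameters $s$ and $s'$, satisfy $(s-s')(\lambda-\lambda')\ge0$.*

*Proof.* Both $v+sw$ and $-sw$ belong to $T_Q(y_*)$, hence so does $v$. Since $q_*$ is interior to $N_Q(y_*)$ relative to $V$, we have $\langle q_*,v\rangle\le-c|v|$. The inequality $\langle q,v+sw\rangle\ge0$ now gives

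$$s\lambda\ge c|v|+|v|^2.$$

Also $|v|\ge\operatorname{dist}(y_*+sw,Q)$. If $s=0$, then $v=0$ and $q\in V$, so $q=q_*$.

If $s\ne0$, apply Lemma 2.1 with $A$ the inclusion of $V$ in $\mathbb R^m$. Here $E^2=4|v|^2\le4|s||w||q-q_*|$. Taking $t$ to be a large multiple of $|s|$ gives the upper bound in (4.16). Finally, monotonicity of $N_Q$ gives $(s-s')(\lambda-\lambda')\ge|v-v'|^2$. □

Here is the characterization.

**THEOREM 4.2.** *Let $Q$ be a closed convex set and let $y_*\in Q$.*

(a) *Every run of every regular problem at $(Q,y_*)$ satisfies $|z_{k+1}-z_*|=o(|z_k-z_*|)$ if and only if $\delta(t)=o(t^{3/2})$.*

(b) *Let $1\le\tau\le2$. Every such run satisfies $|z_{k+1}-z_*|=O(|z_k-z_*|^\tau)$ if and only if $\delta(t)=O(t^{1+\tau/2})$.*

*When the condition on $\delta$ fails, the counterexample can be chosen with $f$ a $C^\infty$ gradient, $h$ quadratic, and strict complementarity. It has starting points arbitrarily near $z_*$ from which every choice of successors violates the stated rate.*

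*Proof.* The two conditions on $\delta$ give $\omega(\kappa e^2)=o(e)$ and $\omega(\kappa e^2)=O(e^\tau)$, respectively. Sufficiency follows from (3.13), since $1+\tau/2\ge\tau$.

For necessity, choose $t_j\downarrow0$ such that $\delta(t_j)\ge ct_j^{3/2}$ in case (a), or $\delta(t_j)/t_j^{1+\tau/2}\to\infty$ in case (b). By (2.6), after passing to a subsequence there is one $w\in W$ with

$$\operatorname{dist}(y_*+t_jw,Q)\ge\delta(t_j)\quad\text{for all }j.$$

Define points of $\mathbb R^2$ by

$$a_{2j}=(\sqrt{t_j},0),\qquad a_{2j+1}=(0,|a_{2j}|^{2j+2}).$$

Thin the sequence further so that $|a_0|\le1/4$ and $|a_{i+1}|\le|a_i|^{i+2}$ for all $i$.

Let $\varphi$ be a $C^\infty$ function on $\mathbb R^2$ that equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Set

$$g(u)=u-\sum_{i\ge0}\varphi\Big(\frac{u-a_i}{|a_i|}\Big)a_{i+1}.$$

(Prescribing an orbit by disjoint corrections is a familiar technique; see, for example, [14].) The summands have disjoint supports, and the derivatives of order $l$ of the $i$th summand are $O(|a_i|^{i+2-l})$. Hence $g$ is $C^\infty$, $g(0)=0$ and $g_u(0)=I$. Near $a_i$ we have $g(u)=u-a_{i+1}$.

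For $x=(v,u,\mu)\in V\times\mathbb R^2\times\mathbb R^2$, let $\bar u$ denote the first coordinate of $u$, and define

$$f(x)=\big(v-q_*,\ g_u(u)^T\mu,\ g(u)\big),\qquad h(x)=y_*+v-\bar u^2w.$$

Then $f$ is the gradient of $\frac12|v-q_*|^2+\langle\mu,g(u)\rangle$, and $z_*=(0,q_*)$ satisfies (2.3). The range of $A$ is $V$, so (2.4) holds. Since $\langle q_*,w\rangle=0$, we have $L(v,u,\mu)=(v,\mu,u)$. Thus (2.5) splits into a projection problem in $v$ and a nonsingular linear system, and the problem is regular.

At an iterate with $u=a_i$, the subproblem (3.12) says that

$$u^+=a_{i+1},\qquad\mu^+=\big(2\lambda(\bar u^+-\bar u)+2\lambda^+\bar u,\ 0\big),$$

and that $(v^+,q^+)$ solves (4.15) with $s=\bar u^2-2\bar u\bar u^+$. This $s$ equals $t_j$ for $i=2j$ and equals $0$ for odd $i$.

Start at $x=(0,a_i,0)$, $q=q_*$, with $i$ large, and number the iterates so that $u_k=a_k$. Successors exist by Theorem 3.1. By Lemma 4.1, every choice of them gives a run, with $v_{2j}=0$ and $q_{2j}=q_*$. The formula for $\mu^+$ gives $\mu_{2j}=o(\sqrt{t_j})$. Consequently

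$$|z_{2j}-z_*|\sim\sqrt{t_j},\qquad|z_{2j+1}-z_*|\ge\frac{\lambda_{2j+1}}{|w|}\ge c\,\frac{\delta(t_j)}{t_j}.$$

By the choice of $t_j$, the stated rate fails. □

Under the condition in (a), (3.13) gives $|z^+-z_*|=o(|z-z_*|)$ uniformly. The vanishing derivative on which the proof in [12] rests therefore has the same threshold $3/2$.

## 5. Exact order for power-type boundaries

This section shows that the loss also affects the R-order, for the primal iterates as well as for the pairs. Fix $1<p<2$, and put

$$\alpha=p-1,\qquad\rho=\rho(p)=\frac{1+\sqrt{8p-7}}2.$$

Then $1<\rho<2$ and $\rho^2=\rho+2\alpha$.

With $V$, $w\ne0$ and $q_*$ as in Section 4, consider the nearest-point problem

$$\min_{v\in V,\ u\in\mathbb R}\ \tfrac12|v-q_*|^2+\tfrac12u^2\quad\text{subject to}\quad y_*+v-\tfrac12u^2w\in Q. \tag{5.17}$$

It is regular at $x_*=0$, with $L=I$. In its subproblem, $(v^+,q^+)$ solves (4.15) with parameter $s^+$, where

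$$s^+=\tfrac12u^2-uu^+,\qquad(1-\lambda)u^+=(\lambda^+-\lambda)u. \tag{5.18}$$

Near $z_*$ the subproblem is strongly convex, so $x^+$ is unique. By Lemma 4.1 all its multipliers are near $q_*$. Thus Theorem 3.1 applies to every sequence of successors started near $z_*$.

By starting close enough, we can make all the ratios $|u_{k+1}/u_k|$ as small as we wish. In particular,

$$|u_{k+1}|\le|u_k|/4,\qquad u_k^2/4\le s_{k+1}\le u_k^2. \tag{5.19}$$

Almost every starting point near $z_*$ has $u_0u_1\ne0$. Indeed, if $u_0\ne0$ and $u_1=0$, then (5.18) places $(u_0^2/2,\lambda_0)$ on the graph of the monotone relation in Lemma 4.1. That graph has planar measure zero.

**THEOREM 5.1.** *Suppose that $\delta(t)=O(t^p)$, and that some $w\in W$ satisfies $\operatorname{dist}(y_*+tw,Q)\ge ct^p$ for all small $t>0$. Then, from almost every starting point near $z_*$, the method applied to (5.17) satisfies*

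$$\log(1/e_k)\asymp\log(1/|z_k-z_*|)\asymp\rho^k.$$

*Thus both $x_k$ and $z_k$ have R-order exactly $\rho(p)$.*

*Proof.* Suppose $u_0u_1\ne0$. By (4.16) and (5.19),

$$\lambda_{k+1}\asymp|u_k|^{2\alpha},\qquad|v_{k+1}|+d_{k+1}\le K|u_k|^{2\alpha}.$$

Since the ratios $|u_k/u_{k-1}|$ are small, $\lambda_{k+1}\le\lambda_k/2$ for $k\ge1$. Induction using (5.18) shows that no $u_k$ vanishes and that

$$|u_{k+1}|\asymp|u_k|\,|u_{k-1}|^{2\alpha}.$$

Hence $\ell_k=\log(1/|u_k|)$ tends to infinity and satisfies $\ell_{k+1}=\ell_k+2\alpha\ell_{k-1}+O(1)$. For a large constant $D$, the sequences $\ell_k+D$ and $\ell_k-D$ are a subsolution and a supersolution of the homogeneous recurrence. Both are eventually positive, so $\ell_k\asymp\rho^k$. Finally,

$$|u_k|\le e_k\le|z_k-z_*|\le K\big(|u_k|+|u_{k-1}|^{2\alpha}\big).\qquad\square$$

If $Q$ is semialgebraic, each distance function in (2.6) either vanishes near $0$ or is asymptotic to a multiple of a power of $t$. Hence either all runs of all regular problems at $(Q,y_*)$ are Q-quadratic, or Theorem 5.1 applies for some $p\in(1,2)$.

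We next prove a matching bound for the standard sets of this type. Call $y_*$ a *$p$-point* of $Q$ if, near $y_*$,

$$Q=\{y\mid\psi(y)\le0\},\qquad\psi(y)=\psi_0(y)+\sum_{i\in J}|y_i|^p.$$

Here $J\ne\emptyset$, $(y_*)_J=0$, and $\psi_0$ is a $C^2$ function independent of $y_J$, with $\psi_0(y_*)=0$ and $\nabla\psi_0(y_*)\ne0$.

Every nonzero boundary point of a $p$-norm ball or cone at which some coordinate vanishes is a $p$-point. So is $(0,1,0)$ in the power cone

$$\{y\mid y_1,y_2\ge0,\ y_1^{1/p}y_2^{1-1/p}\ge|y_3|\},$$

with $\psi_0(y)=-y_1y_2^{p-1}$. Near a $p$-point we have $\operatorname{dist}(y,Q)\asymp\max\{\psi(y),0\}$. Thus $\delta(t)\asymp t^p$, and Theorem 5.1 applies with $w$ a coordinate vector indexed by $J$.

**THEOREM 5.2.** *At a $p$-point, every run of every regular problem satisfies $|z_k-z_*|\le\exp(-c\rho^k)$ for large $k$, with some $c>0$ depending on the run. The worst R-order at a $p$-point is therefore exactly $\rho(p)$.*

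*Proof.* The main step is to improve Lemma 2.2, for small $E$ and $r$, to

$$E\le K(|b|+|r|). \tag{5.20}$$

Keep the notation of that lemma, and put

$$\eta=E+|r|,\qquad y=y_*+A\xi+r,\qquad\beta=|y_J|,\qquad\nu=\nabla\psi(y_*).$$

Write $q_*=\mu_*\nu$ and $q_*+\pi=\mu\nabla\psi(y)$, with $\mu_*,\mu\ge0$. Nondegeneracy means that $A^T\nu\ne0$, so $|A^T\nabla\psi(y)|\ge c$. Applying $A^T$ to

$$\pi=(\mu-\mu_*)\nabla\psi(y)+\mu_*(\nabla\psi(y)-\nu)$$

therefore gives

$$|\mu-\mu_*|+|\pi|\le K\big(E+\mu_*(\eta+\beta^\alpha)\big). \tag{5.21}$$

If $\mu_*=0$, this bound and its counterpart for $\pi'$ give $|\pi|+|\pi'|\le KE$. Then (2.10) and (2.11) imply $E\le K(|b|+\sqrt{E|r|})$, and (5.20) follows.

Suppose $\mu_*>0$. Then $\mu\to\mu_*$ as $\eta\to0$. Hence $\psi(y)=0$, and so $|\langle\nu,y-y_*\rangle|\le K(\eta^2+\beta^p)$. It follows that

$$\langle\pi,y-y_*\rangle=(\mu-\mu_*)\langle\nu,y-y_*\rangle+\mu\langle\nabla\psi(y)-\nu,y-y_*\rangle\ge c\beta^p-K\eta^2.$$

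The left side is at most $E^2+|\pi||r|$. By (5.21), $\beta^p\le K(\eta^2+\beta^\alpha|r|)$, and therefore

$$\beta\le K(|r|+\eta^{2/p})=K|r|+o(\eta).$$

Let $X=\{\zeta\mid(A\zeta)_J=0,\ \langle\nu,A\zeta\rangle=0\}$. We have shown that $\operatorname{dist}(\xi,X)\le K|r|+o(\eta)$. With $H=\nabla^2\psi_0(y_*)$, we also have, uniformly for $\zeta\in X$,

$$\langle\pi,A\zeta\rangle=\mu_*\langle H(y-y_*),A\zeta\rangle+o(\eta)|\zeta|.$$

Both statements apply to $(\xi',\pi')$ as well, with $r=0$. Moreover $\langle HA\zeta,A\zeta\rangle\ge0$ on $X$. Otherwise $y_*+tA\zeta$ would, for small $t$, be an interior point of $Q$ lying on a supporting hyperplane.

Now take $\zeta=\Pi_X\Delta$, so that $|\Delta-\zeta|\le K|r|+o(\eta)$. Since $\Delta=A^T(\pi'-\pi)$,

$$|\zeta|^2=-\mu_*\langle H(A\Delta+r),A\zeta\rangle+o(\eta)|\zeta|\le\big(K|r|+o(\eta)\big)|\zeta|.$$

Thus $|\Delta|\le K|r|+o(\eta)$, and (2.11) gives (5.20).

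Combining (5.20) with (3.13) and (3.14), we obtain

$$e^+\le Ke(e+d+d^+),\qquad d^+\le K(e^{2\alpha}+d^2).$$

Put $R=\max\{e,d^{1/(\rho-1)}\}$. Since $2\alpha=\rho(\rho-1)$ and $\rho<2$, these inequalities give $R^+\le KR^\rho$. As $R_k\to0$ along a run, the assertion follows. □

## 6. The exponential cone

This section finds the exact worst rate for the cone

$$\mathcal E=\operatorname{cl}\{y\in\mathbb R^3\mid y_2>0,\ y_2\exp(y_1/y_2)\le y_3\},$$

and ends with comments on the scope of the results.

We first compute $\delta$. Where $y_2>0$ the boundary is smooth, so $\delta(t)=O(t^2)$. The remaining boundary points have $y_2=0$, $y_1\le0$ and $y_3\ge0$.

- At the origin, $W=\{0\}$.
- If $y_1<0<y_3$, the cone is locally a half-space.
- If $y_1<0=y_3$, then $W$ is the first coordinate axis, and $\delta$ vanishes near $0$.
- The other points are positive multiples of $y_*=(0,0,1)$. For small $t$, if $|y_1|\le t$ and $|y_3-1|\le t$, then $(y_1,\,2t/\log(1/t),\,y_3)\in\mathcal E$. Hence $W=\{y_2=0\}$ and $\delta(t)\le2t/\log(1/t)$.

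Thus $\omega(t)=O(1/\log(1/t))$ at every point of a finite product of exponential cones.

At $y_*=(0,0,1)$ take $q_*=(0,-1,0)$ and $w=(1,0,0)$, and identify $v\in V$ with its second coordinate. For small $|s|$, system (4.15) has a unique solution. If $s\le0$, it is $v=0$, $q=q_*$. If $s>0$, the point $(s,v,1)$ lies on the smooth part of the boundary, and with $\ell=\log(1/v)$ we get

$$s=\ell\exp(-\ell),\qquad q-q_*=(\lambda,-v,-\lambda v),\qquad\lambda=\frac{1+\exp(-\ell)}{\ell-1}. \tag{6.22}$$

Write $\lambda=\Lambda(s)$. The function $\Lambda$ is continuous, vanishes for $s\le0$, and is strictly increasing for small $s>0$. Also $\Lambda(s)\sim1/\log(1/s)$ as $s\downarrow0$.

We shall use the following elementary fact twice:

$$\ell_k\to\infty,\quad\ell_{k+1}-\ell_k\sim\gamma\log\ell_k\quad\Longrightarrow\quad\ell_k\sim\gamma k\log k\qquad(\gamma>0). \tag{6.23}$$

It holds because the increments of $\ell_k/\log\ell_k$ tend to $\gamma$.

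**THEOREM 6.1.** (a) *If $Q$ is a finite product of exponential cones, every run of every regular problem satisfies*

$$|z_k-z_*|=O\Big(\frac1{k\log k}\Big),\qquad e_k\le\exp\big(-\tfrac12k\log k+O(k)\big).$$

(b) *For the regular problem*

$$\min\ \tfrac12(v+1)^2+\tfrac12u^2\quad\text{subject to}\quad(-\tfrac12u^2,v,1)\in\mathcal E,$$

*almost every starting point near $z_*=(0,q_*)$ gives*

$$|z_k-z_*|\sim\frac1{4k\log k},\qquad\log(1/e_k)\sim2k\log k.$$

*Proof.* For large $k$, (3.13) gives $e_{k+1}\le e_k/2$ and

$$d_{k+1}\le K\omega(\kappa e_k^2)+d_k/2.$$

The first inequality implies $\omega(\kappa e_k^2)=O(1/k)$, and the second then gives $d_k=O(1/k)$. By (3.13), $e_{k+1}=O(e_k/\sqrt k)$, which proves the bound on $e_k$. That bound improves the estimate of $\omega(\kappa e_k^2)$ to $O(1/(k\log k))$, and (a) follows.

The problem in (b) is (5.17). Suppose $u_0u_1\ne0$. By (5.19), $s_{k+1}\le s_k/4$ for $k\ge1$. Since $\Lambda$ is strictly increasing, induction using (5.18) shows that no $u_k$ vanishes.

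Let $\ell_k=\log(1/v_k)$. From (6.22) we have $\ell_{k+1}-\ell_k\ge\log4>1$, and hence

$$\ell_k^{-2}\le\lambda_k-\lambda_{k+1}\le K(\ell_{k+1}-\ell_k)\,\ell_k^{-2}. \tag{6.24}$$

On the other hand, (5.18), (5.19) and (6.22) give

$$\ell_{k+2}-\ell_{k+1}\sim\log\frac{s_{k+1}}{s_{k+2}}=2\log\frac1{\lambda_k-\lambda_{k+1}}+O(1).$$

The lower bound in (6.24) now shows that $\ell_{k+1}-\ell_k=O(\log\ell_k)$. Both bounds together then give $\ell_{k+1}-\ell_k\sim4\log\ell_k$. By (6.23), $\ell_k\sim4k\log k$. The assertions follow from (6.22) and $u_k^2\asymp s_{k+1}$. □

In that example the term $-u^2/2$ has the wrong sign for a convex representation of the constraint. The last theorem shows that the slow rate does not depend on this feature.

Let

$$G=\frac1{10}\begin{pmatrix}-1&3\\0&2\end{pmatrix}.$$

For $u=(u^0,\dots,u^3)\in(\mathbb R^2)^4$, with superscripts read modulo $4$, define

$$(Mu)^j=u^j+Gu^{j-1}+G^Tu^{j+1}.$$

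Since $\|G\|<1/2$, the symmetric matrix $M$ is positive definite. Consider the program

$$\begin{aligned}&\min\ \tfrac12\langle u,M^{-1}u\rangle+\tfrac12\sum_{j=0}^3(v^j+1)^2\\&\text{subject to }\ (\tfrac12|u^j|^2,v^j,1)\in\mathcal E,\quad j=0,\dots,3.\end{aligned} \tag{6.25}$$

Its constraints are the conic form of the convex inequalities $\frac12|u^j|^2+v^j\log v^j\le0$.

**THEOREM 6.2.** *The strongly convex program (6.25) is regular and strictly complementary at its solution $x_*=0$. There are starting points arbitrarily near $z_*$ from which all successors are unique and*

$$|z_k-z_*|\sim\frac1{2k\log k},\qquad\log(1/e_k)\sim k\log k.$$

*Proof.* Each block of $q_*$ is $(0,-1,0)$. The range of $A$ is $W^\perp$, and $L$ is the Hessian of the objective. This proves the first assertion.

Let $\lambda^j$ be the first coordinate of the $j$th block of $q$. The subproblem reduces to

$$\begin{aligned}(M^{-1}u^+)^j&=\lambda^j(u^j-u^{j+})-\lambda^{j+}u^j,\\\lambda^{j+}&=\Lambda(s^{j+}),\qquad s^{j+}=\langle u^j,u^{j+}\rangle-\tfrac12|u^j|^2,\end{aligned} \tag{6.26}$$

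with the remaining variables given blockwise by (4.15). When all $\lambda^j\ge0$, the subproblem is strongly convex. Thus a solution of (6.26) with small $s^{j+}$ gives the unique successor.

Write $\mathbf i=(1,0)$. Say that an iterate has *type* $(j,\lambda,\beta,\sigma,\theta)$ if

- $\lambda^j=\lambda>0$, and the other three $\lambda^i$ vanish;
- $|\theta|\le1/2$ and $0<\beta\le\sigma/10$;
- $u=M\zeta$, where $\zeta^{j-1}=a:=\sigma(1+\theta,1)$, $\zeta^j=-\lambda\beta\mathbf i$, and the other two blocks of $\zeta$ vanish.

For such an iterate,

$$u^{j-2}=G^Ta,\quad u^{j-1}=a-\lambda\beta G^T\mathbf i,\quad u^j=Ga-\lambda\beta\mathbf i,\quad u^{j+1}=\tfrac1{10}\lambda\beta\mathbf i. \tag{6.27}$$

Fix a small $\bar\lambda$, and then a small $\bar\sigma$ with $\Lambda(\bar\sigma^2)\le\bar\lambda$. We show that if $\lambda\le\bar\lambda$ and $\sigma\le\bar\sigma$, the successor has a type $(j+1,\lambda',\beta',\sigma',\theta')$ obeying the same bounds.

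For a trial value $\lambda'\in[0,1/2]$, put

$$\beta'=\frac{\lambda\beta}{10},\qquad a'=\frac\lambda{1+\lambda}\big(Ga-\lambda\beta\mathbf i+\lambda'\beta'G^T\mathbf i\big).$$

Let $u^+=M\zeta'$, where $\zeta'$ has blocks $a'$ and $-\lambda'\beta'\mathbf i$ in positions $j$ and $j+1$, and zero elsewhere. Let the new $\lambda$-vector be $\lambda'$ in position $j+1$ and zero elsewhere. By (6.27), the first line of (6.26) holds.

Since $Ga=(\sigma/5)(1-\theta/2,1)$, we can write $a'=\sigma'(1+\theta',1)$ with

$$\sigma'=\frac{\lambda\sigma}5\big(1+O(\lambda)\big),\qquad\theta'=-\frac\theta2+O(\lambda).$$

For small $\bar\lambda$ this gives $|\theta'|\le1/2$, $\beta'\le\sigma'/10$ and $\sigma'\le\sigma/2$.

In position $j+1$, the argument of $\Lambda$ in (6.26) is

$$s'=\beta'\Big(\frac{\sigma'(2-\theta')}{10}-\big(\lambda'+\tfrac12\big)\beta'\Big)\in\Big[\frac{\beta'\sigma'}{20},\frac{\beta'\sigma'}4\Big].$$

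It depends continuously on $\lambda'$, and $0<\Lambda(s')\le\bar\lambda$. The intermediate value theorem gives $\lambda'\in(0,\bar\lambda]$ with $\lambda'=\Lambda(s')$.

In each of the other three positions, (6.27) gives $|u^i|\ge c\sigma$, whereas $|u^{i+}|\le K\lambda\sigma$. Hence $s^{i+}<0$ and $\Lambda(s^{i+})=0$, as required. This verifies (6.26) and completes the induction.

Start from such a type with $\lambda$ and $\sigma$ as small as desired, and with the remaining coordinates equal to those of $z_*$. Put $\ell_k=\log(1/(\beta_k\sigma_k))$. Then $\ell_k\to\infty$, $\lambda_k\sim1/\ell_k$, and

$$\ell_{k+1}-\ell_k=2\log(1/\lambda_k)+O(1).$$

By (6.23), $\lambda_k\sim1/(2k\log k)$. Since $\sigma_{k+1}\asymp\lambda_k\sigma_k$, we get $\log(1/\sigma_k)\sim k\log k$. Finally, (6.22) and (6.27) give $e_k\asymp\sigma_k$ and $d_k\sim\lambda_k$. □

Table I collects the worst cases over all points of $Q$, all regular problems and all runs. Balls have dimension at least two and cones dimension at least three. At the points of the $p$-norm sets and power cones that are not $p$-points, $\delta(t)=O(t^2)$.

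*Table I. Guaranteed behavior of $z_k=(x_k,q_k)$*

| Set $Q$ | Always Q-superlinear? | Rate |
|---|---|---|
| Polyhedral or $C^2$-cone reducible | Yes | At least Q-quadratic |
| $p$-norm ball or cone, or power cone, $3/2<p<2$ | Yes | Worst Q-order $2p-2$; worst R-order $\rho(p)$ |
| The same sets, $1<p\le3/2$ | No | Worst R-order $\rho(p)$ |
| Exponential cone | No | Worst error of exact order $1/(k\log k)$ |

These lower bounds concern the method (3.12) with the given representation of the constraints. They do not exclude faster methods or better representations.

The counterexample in Theorem 4.2 uses a nonmonotone $f$. It can also be read as SQP for minimizing $\frac12|v-q_*|^2$ with the two additional equality constraints $g(u)=0$. We do not know whether $3/2$ remains the threshold for whole runs if $L$ must be positive definite and no further constraints are allowed. The examples in Theorems 5.1, 6.1 and 6.2 all have positive definite $L$.
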